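\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\bq}{\bm{q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hA}{\widehat{A}}

\begin{document}
\title{Replica Fourier Transform and the Spectrum of the Spin Correlation Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Replica Fourier Transform diagonalizes the Parisi matrix $Q$, but when the number of replicas is sent to zero the multiplicities turn negative. We ask what these formal eigenvalues have to do with the true spectrum of the correlation matrix $C_{ij}=\langle\sigma_i\sigma_j\rangle/N$. For Ising or spherical spins whose limiting overlaps obey, up to signs, the Ghirlanda--Guerra identities, we prove that the disorder average of $\det(1+zC)$ converges to the trace per replica of $e^{zQ}$. This holds for every scheme of replica symmetry breaking, and shows that the mean characteristic polynomial determines the Parisi function. When the largest overlap has probability strictly between $0$ and $1$, we also obtain a sharp Weyl law for the extensive eigenvalues of a single sample. Both results are made explicit for the spherical spin glass.
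\end{abstract}

\maketitle

\section{Introduction}
Parisi's theory of spin glasses \cite{Parisi79,Parisi80} contains two ultrametric trees. The first one is regular. Its leaves are the $n$ replicas of the replica trick, and it carries the overlap matrix $Q$. The second one is random. Its leaves are the pure states of a given sample, and they have unequal weights \cite{MPSTV84}.

On the first tree the eigenvalue problem is solved by the {\sl Replica Fourier Transform} (RFT) \cite{MezPar91,DeDomCarTem97}, of which Crisanti and De Dominicis have given a systematic account \cite{CriDeDom15}. The eigenvalues of $Q$ are its Fourier components $Q_{\hat k}$, and their multiplicities are known explicitly. For $0<n<1$, however, all the multiplicities but one are negative.

The second tree has an eigenvalue problem too. The correlation matrix of $N$ spins,
\begin{equation}
\label{eq:C}
 (C_N)_{ij}=\frac1N\langle\sigma_i\sigma_j\rangle ,
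\end{equation}
has the same non-zero eigenvalues as the overlap kernel weighted with the Gibbs measure. Sinova, Canright, Castillo and MacDonald \cite{Sinova00,Sinova01} argued that more than one eigenvalue stays of order one, or is {\sl extensive}, exactly when replica symmetry is broken. Correale, Marinari and Mart\'in-Mayor \cite{Correale02} wrote the traces $\Tr C_N^m$ as cyclic products of overlaps and measured them, see also Ref.~\cite{HukIba02}. They also report a calculation of the density of states for one step of breaking. More recently the overlap distribution has been related to the bulk spectrum of a different matrix, built from two replicas \cite{Perez26}.

In this work we ask whether the formal spectrum produced by the RFT can be found in the true spectrum of $C_N$. We know of no earlier answer. Our standing assumption is that the overlaps converge, up to signs, to an array obeying the Ghirlanda--Guerra identities \cite{GhiGue98}. Let $x(q)$ be the distribution function of the overlap, with the sign removed, and let $\hQ(q)=\int_q^1x(s)\,ds$ be the RFT of $Q$. We prove that for every complex $z$
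\begin{equation}
\label{eq:main}
 \lim_{N\to\infty}\E\det(1+zC_N)=1+z\int_0^1e^{z\hQ(q)}\,dq ,
\end{equation}
where $\E$ is the average over the disorder. The right-hand side is the $n\to0$ limit of $n^{-1}\Tr e^{zQ}$. The eigenvalues of the Parisi matrix are therefore the {\sl exponents} of the mean characteristic polynomial, and their signed multiplicities are its {\sl coefficients}. The relation can be inverted to give $x(q)$.

A typical sample behaves very differently from the mean. Let $q_*$ be the largest overlap and $1-x_*$ its probability, and assume $0<x_*<1$. We prove that, with $N\to\infty$ taken first, the number of eigenvalues larger than $\lambda$ is asymptotic in probability, as $\lambda\to0$, to
\begin{equation}
\label{eq:intro-weyl}
 S\,\frac{\sin\pi x_*}{\pi\lambda}\int_0^{q_*}\Bigl(1+\frac{q_*-q}{\lambda}\Bigr)^{x(q)-1}dq .
\end{equation}
The sample enters only through a positive factor $S$ of mean one. It follows that the ratio of the $j$-th eigenvalue to the weight of the $j$-th state tends to a positive constant for finitely many steps of breaking. It decays as $1/\ln j$ if $x(q)$ has a positive finite slope just below $q_*$. We compute the constants in both cases.

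Sections \ref{sec:Real} and \ref{sec:RFT} state the assumption and put the RFT in a form valid for any $x(q)$. Section \ref{sec:Det} gives the mean determinant of the overlap matrix of any number of real replicas. The spectrum of $C_N$ is the subject of Section \ref{sec:Eigen}, and Section \ref{sec:Sph} applies the results to the spherical model. The estimates behind Eq.~(\ref{eq:intro-weyl}) are proved in the Appendixes.

\section{The Space of Real Replicas}
\label{sec:Real}
Consider a random Gibbs measure on configurations $\sigma\in\mathbb R^N$ with $\sum_i\sigma_i^2=N$. This includes Ising and spherical spins, and makes $C_N$ non-negative with unit trace. {\sl Real replicas} $\sigma^1,\sigma^2,\dotsc$ are independent samples of the same Gibbs measure. Brackets denote the average over them, and $\E$ the average over all randomness.

We assume throughout that there is a random probability measure $G$ on the unit ball of a separable Hilbert space with the two properties below. Here $h^1,h^2,\dotsc$ are independent samples of $G$, and
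\begin{equation}
 q^{ab}=h^a\cdot h^b\quad(a\neq b),\qquad q^{aa}=1,\qquad \bq_\ell=(q^{ab})_{a,b\le\ell}.
\end{equation}
The law of $q^{12}$ is denoted by $P$.

\bigskip\noindent
$\bullet$ {\sl (H1) Convergence.} For each $\ell$ the overlaps $(\sigma^a\cdot\sigma^b/N)_{a<b\le\ell}$ converge in law to $(\epsilon_a\epsilon_b\,q^{ab})_{a<b\le \ell}$, for some possibly random signs $\epsilon_a$.

\bigskip\noindent
$\bullet$ {\sl (H2) Ghirlanda--Guerra identities.} For $a\le\ell$ and bounded measurable $f$,
\begin{equation}
\label{eq:GG}
 \ell\,\E\bigl[f(q^{a,\ell+1})\,\big|\,\bq_\ell\bigr]=\int f\,dP+\sum_{c\le\ell,\ c\neq a}f(q^{ac}).
\end{equation}

\bigskip
Equation (\ref{eq:GG}) specifies a conditional law, so $f$ may itself depend on $\bq_\ell$. Both properties are known to hold, with all $\epsilon_a=1$, for generic mixed $p$-spin Ising models. For the other mixed $p$-spin Ising models they hold along subsequences after a perturbation that does not affect the free energy \cite[Ch.~3]{PanBook}. The signs allow for spin-flip symmetry, on which see Ref.~\cite{AroLop26}.

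We shall use three known consequences of (H2) \cite{Pan13}, \cite[Ch.~2]{PanBook}. The support of $P$ lies in $[0,1]$. If $q_*$ is its largest point, then $G$ is carried by the sphere $h\cdot h=q_*$. Finally the overlaps are ultrametric: almost surely
\begin{equation}
\label{eq:ultra}
 q^{ab}\ge\min(q^{ac},q^{bc}).
\end{equation}
With the convention $q^{aa}=1$ this remains true when indexes coincide. We set
\begin{equation}
 x(q)=P\bigl([0,q]\bigr),\qquad x_*=P\bigl([0,q_*)\bigr).
\end{equation}
No regularity of $P$ is assumed.

\section{Replica Fourier Transform}
\label{sec:RFT}
We follow the notation of Ref.~\cite{CriDeDom15}. With $R$ steps of breaking the boxes have sizes $p_0=n,p_1,\dotsc,p_{R+1}=1$, and the Parisi matrix takes the values $Q_0<\dotsb<Q_R$ and $Q_{R+1}=1$. Its eigenvalues and multiplicities are
\begin{equation}
\label{eq:RFT}
 Q_{\hat k}=\sum_{r=k}^{R+1}p_r\,(Q_r-Q_{r-1}),\qquad
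 \mu(k)=n\Bigl(\frac1{p_k}-\frac1{p_{k-1}}\Bigr),
\end{equation}
for $k=0,\dotsc,R+1$, where terms with index $-1$ are absent.

The corresponding Parisi function is $x(q)=p_r$ for $Q_{r-1}\le q<Q_r$. Hence $Q_{\hat k}=\hQ(Q_{k-1})$, with
\begin{equation}
\label{eq:hQ}
 \hQ(q)=\int_q^1x(s)\,ds .
\end{equation}
The function $\hQ$ has slope $-p_k$ between $Q_{k-1}$ and $Q_k$. For smooth $F$ a summation by parts then gives
\begin{equation}
\label{eq:trace}
 \tr F(Q)\equiv\lim_{n\to0}\frac1n\sum_{k=0}^{R+1}\mu(k)\,F(Q_{\hat k})
 =F(0)+\int_0^1F'\bigl(\hQ(q)\bigr)\,dq .
\end{equation}
For general $P$ we take the last expression as the definition of $\tr F(Q)$.

We also need other matrices on the same tree. They are described by real functions $A\in C^1[0,1]$ with $A(0)=0$, the diagonal element being $A(1)$. The RFT of $A$ is
\begin{equation}
\label{eq:hA}
 \hA(q)=\int_q^1x(t)\,A'(t)\,dt=\int\bigl[A(1)-A(\max(q,u))\bigr]\,P(du).
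\end{equation}
For small real $s$ define
\begin{equation}
\label{eq:As}
 A_s(q)=\int_0^q\frac{A'(t)}{[1-s\hA(t)]^2}\,dt ,
\end{equation}
which is a function of the same class. Since $\hA'=-xA'$ almost everywhere and $\hA(1)=0$, its RFT is $\hA/(1-s\hA)$. Thus $A_s$ represents the Parisi matrix $A(1-sA)^{-1}$. Substitution in Eq.~(\ref{eq:As}) gives
\begin{equation}
\label{eq:flow}
 (A_{s})_{s'}=A_{s+s'},\qquad
 \frac{\partial A_s}{\partial s}(q)\Big|_{s=0}=A^{*2}(q)\equiv2\int_0^q\hA(t)\,A'(t)\,dt .
\end{equation}
The function $A^{*2}$ is the square of $A$ in the Parisi algebra.

\section{Determinants of Overlap Matrices}
\label{sec:Det}
In this Section $A(\bq_\ell)$ is the $\ell\times\ell$ matrix with elements $A(q^{ab})$. We compute its mean determinant by adding one replica at a time.

\subsection{One more replica}
Let $M=A(\bq_\ell)$, and let $v$ be the vector with components $v_a=A(q^{a,\ell+1})$, $a\le\ell$. The first step compares the ordinary square of $M$ with the Parisi square:
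\begin{equation}
\label{eq:square}
 \ell\,\E\bigl[v\,v^{T}\,\big|\,\bq_\ell\bigr]=M^2-A^{*2}(\bq_\ell).
\end{equation}
This is the probabilistic form of the usual rule for summing over a replica distinct from $\ell$ given ones \cite{MPSTV84}.

To prove it fix $a,b\le\ell$, possibly equal, put $q=q^{ab}$, and define
\begin{equation}
 f(u)=\int_0^{q}\bigl[A(\max(t,u))-A(t)\bigr]A'(t)\,dt=
 \begin{cases}
  \frac12A(u)^2 & u\le q,\\[2pt]
  A(q)A(u)-\frac12A(q)^2 & u>q.
 \end{cases}
\end{equation}
By Eq.~(\ref{eq:ultra}), for any $c$ either $q^{ac}=q^{bc}\le q$, or one of these two overlaps equals $q$ and the other is larger. In both cases
\begin{equation}
\label{eq:split}
 A(q^{ac})\,A(q^{bc})=f(q^{ac})+f(q^{bc}).
\end{equation}
By Eq.~(\ref{eq:hA}), $f(1)-\int f\,dP=\int_0^q\hA A'\,dt$. The identity (\ref{eq:GG}) therefore reads
\begin{equation}
 \ell\,\E\bigl[f(q^{a,\ell+1})\,\big|\,\bq_\ell\bigr]=\sum_{c=1}^{\ell}f(q^{ac})-\frac12A^{*2}(q).
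\end{equation}
Add the same equation with $b$ in place of $a$, and use Eq.~(\ref{eq:split}) on both sides. The result is the element $(a,b)$ of Eq.~(\ref{eq:square}). (QED)

Now expand the determinant along the last row and column,
\begin{equation}
 \det A(\bq_{\ell+1})=A(1)\det M-v^T(\adj M)\,v ,
\end{equation}
where $\adj M$ is the adjugate matrix. Since
\begin{equation}
 \Tr\bigl[(\adj M)M^2\bigr]=\det M\,\Tr M=\ell A(1)\det M,
\end{equation}
the term $M^2$ of Eq.~(\ref{eq:square}) cancels the contribution of the diagonal element. Only the Parisi square survives, and by Eq.~(\ref{eq:flow})
\begin{equation}
\label{eq:step}
 \ell\,\E\bigl[\det A(\bq_{\ell+1})\,\big|\,\bq_\ell\bigr]
 =\Tr\bigl[(\adj M)\,A^{*2}(\bq_\ell)\bigr]
 =\frac{\partial}{\partial s}\det A_s(\bq_\ell)\Big|_{s=0}.
\end{equation}
On determinants, adding a real replica acts as the generator of the flow $A\to A(1-sA)^{-1}$.

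\subsection{Any number of replicas}
Equation (\ref{eq:step}) can be iterated. Under (H2), for all $1\le j\le\ell$,
\begin{equation}
\label{eq:cond}
 \E\bigl[\det A(\bq_\ell)\,\big|\,\bq_j\bigr]
 =\frac{(j-1)!}{(\ell-1)!}\,\frac{\partial^{\,\ell-j}}{\partial s^{\ell-j}}\det A_s(\bq_j)\Big|_{s=0}.
\end{equation}
This is trivial for $\ell=j$. Suppose that it holds for $\ell$ and all $A$, and let $F$ be a bounded function of $\bq_j$. Use Eq.~(\ref{eq:step}), and then the hypothesis for $A_{s'}$ together with Eq.~(\ref{eq:flow}):
\begin{equation}
\begin{split}
 \ell\,\E\bigl[F\det A(\bq_{\ell+1})\bigr]
 &=\partial_{s'}\,\E\bigl[F\det A_{s'}(\bq_\ell)\bigr]\Big|_{s'=0}\\
 &=\frac{(j-1)!}{(\ell-1)!}\,\partial_{s'}\partial_s^{\ell-j}\,
   \E\bigl[F\det A_{s+s'}(\bq_j)\bigr]\Big|_{s=s'=0}.
\end{split}
\end{equation}
All derivatives are uniformly bounded near $s=s'=0$, so they commute with $\E$. This is Eq.~(\ref{eq:cond}) for $\ell+1$. (QED)

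For $j=1$ the determinant on the right is $A_s(1)$, and expanding Eq.~(\ref{eq:As}) gives
\begin{equation}
\label{eq:detA}
 \E\det A(\bq_\ell)=\ell\int_0^1\hA(q)^{\ell-1}A'(q)\,dq .
\end{equation}
In particular, for $A(q)=q$,
\begin{equation}
\label{eq:gram}
 \E\det\bq_\ell=\ell\int_0^1\hQ(q)^{\ell-1}dq=\tr Q^\ell,\qquad \ell\ge1 .
\end{equation}
{\sl The mean squared volume spanned by $\ell$ real replicas is the $\ell$-th moment of the RFT spectrum.}

For $\ell=3$ the left-hand side is $1-3\,\E(q^{12})^2+2\,\E\,q^{12}q^{23}q^{31}$, and Eq.~(\ref{eq:gram}) can be checked against the law of three overlaps \cite{MPSTV84}.

A formal argument, not needed for the proof, shows why determinants are special. For integer $n$ the average of the $\ell\times\ell$ principal minors of $Q$ is $e_\ell(Q)/\binom n\ell$, where $e_\ell$ is the elementary symmetric function of the eigenvalues. To first order in $n$ the numerator is $(-1)^{\ell-1}\Tr Q^\ell/\ell$ and the denominator is $(-1)^{\ell-1}n/\ell$.

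\section{The Eigenvalue Problem}
\label{sec:Eigen}

\subsection{The extensive eigenvalues}
Let $T=\int h\otimes h\,G(dh)$. This is a non-negative operator of trace $q_*$, and we denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dotsb$. Under (H1) the ordered eigenvalues of $C_N$ converge jointly in law to the $\lambda_j$.

Indeed, the non-negative non-increasing sequences with sum at most $1$ form a compact set in the product topology. The power sums of order $m\ge2$ are continuous on it, because the $j$-th term is at most $1/j$. They also separate points. By the Stone--Weierstrass theorem it is enough that the averages of their products converge. Now \cite{Correale02}
\begin{equation}
 \Tr C_N^m=N^{-m}\bigl\langle(\sigma^1\cdot\sigma^2)(\sigma^2\cdot\sigma^3)\dotsm(\sigma^m\cdot\sigma^1)\bigr\rangle ,
\end{equation}
and the same formula with $h^a$ in place of $\sigma^a/\sqrt N$ gives $\Tr T^m$. A product of traces is represented by disjoint cycles of replicas. These contain no self-overlap, and the signs $\epsilon_a$ cancel along each cycle, so (H1) applies.

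\subsection{The mean characteristic polynomial}
The Cauchy--Binet formula gives, for each sample, the classical expansion (see e.g. Ref.~\cite{MarCan13})
\begin{equation}
\label{eq:fredholm}
 \det(1+zC_N)=1+\sum_{\ell\ge1}\frac{z^\ell}{\ell!}
 \Bigl\langle\det\bigl(\sigma^a\cdot\sigma^b/N\bigr)_{a,b\le\ell}\Bigr\rangle .
\end{equation}
Each determinant on the right lies in $[0,1]$, and is unchanged when a replica is reversed. Under (H1) and (H2) we may then take the limit term by term, and Eq.~(\ref{eq:gram}) yields
\begin{equation}
\label{eq:D}
 D(z)\equiv\lim_{N\to\infty}\E\det(1+zC_N)=1+z\int_0^1e^{z\hQ(q)}\,dq=\tr e^{zQ},
\end{equation}
uniformly on bounded sets of complex $z$. This proves Eq.~(\ref{eq:main}).

With $R$ steps of breaking the result reads
\begin{equation}
\label{eq:DR}
 D(z)=\Bigl(\frac1{p_1}+zQ_0\Bigr)e^{zQ_{\hat1}}
 +\sum_{k=2}^{R+1}\Bigl(\frac1{p_k}-\frac1{p_{k-1}}\Bigr)e^{zQ_{\hat k}} .
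\end{equation}
There is one exponential for each $k\geq1$. The term $zQ_0$ comes from the merging of $Q_{\hat0}$ and $Q_{\hat1}$ as $n\to0$.

Equation (\ref{eq:D}) can always be inverted. The function $[D(z)-1]/z$ is the Laplace transform of the law of $\hQ(q)$ for $q$ uniform in $[0,1]$. A continuous non-increasing function is determined by this law, and $x(q)$ is the right derivative of $-\hQ(q)$. Hence {\sl the mean characteristic polynomial determines $P$}. Eigenvectors are not needed.

The determinant is far from self-averaging. The product $\prod_j(1+z\lambda_j)e^{-z\lambda_j}$ is continuous on the compact set used above, and $\Tr C_N=1$. Thus $\det(1+zC_N)$ converges in law to $e^{z(1-q_*)}\det(1+zT)$. As $z\to+\infty$ this grows at the exponential rate $\hQ(q_*)=1-q_*$, while its average $D(z)$ grows at the rate $\hQ(0)=1-\int q\,dP$. The two rates agree only if $P$ is a single atom.

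\subsection{The spectrum of a single sample: Weyl law}
In this Subsection we assume (H2) and $0<x_*<1$. The case $x_*=0$ is replica symmetric, and $T$ then has rank at most one. The case $x_*=1$, with no atom at $q_*$, is not treated.

When $x_*<1$ the measure $G$ is purely atomic \cite[Ch.~2]{PanBook}. Its atoms $h_\alpha$ are the pure states, with weights $w_1\ge w_2\ge\dotsb$ and overlaps $q_{\alpha\beta}=h_\alpha\cdot h_\beta$. Let $\mathcal N(\lambda)$ be the number of eigenvalues of $T$ larger than $\lambda$, and $\mathcal N_w(\lambda)$ the number of weights larger than $\lambda$. For $z>0$ define
\begin{equation}
\label{eq:Psi}
 \Psi(z)=\int_0^{q_*}z\,\bigl[1+z(q_*-q)\bigr]^{x(q)-1}dq .
\end{equation}
We shall prove that there is a random variable $S>0$, with $\E S=1$, such that
\begin{equation}
\label{eq:logdet}
 \lim_{z\to\infty}\E\,\Bigl|\frac{\ln\det(1+zT)}{\Psi(z)}-S\Bigr|=0 ,
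\end{equation}
and such that, in probability as $\lambda\to0$,
\begin{equation}
\label{eq:weyl}
 \frac{\mathcal N(\lambda)}{\Psi(1/\lambda)}\to\frac{\sin\pi x_*}{\pi}\,S,
 \qquad
 \lambda^{x_*}\mathcal N_w(\lambda)\to\frac{\sin\pi x_*}{\pi x_*}\,S .
\end{equation}
The first limit is Eq.~(\ref{eq:intro-weyl}). The second is a classical property of the weights \cite{Pitman06}, and is included to identify $S$.

For $0\le q<q_*$ the relation $q_{\alpha\beta}>q$ divides the states into {\sl boxes} $B$, of weight $W_B=\sum_{\alpha\in B}w_\alpha$. Let $v_B$ be the vector with components $\sqrt{w_\alpha}$ for $\alpha\in B$ and $0$ otherwise, and put
\begin{equation}
\label{eq:Tq}
 \Pi_q=\sum_{B\text{ of level }q}v_Bv_B^T,\qquad T_q=\int_q^{q_*}\Pi_s\,ds .
\end{equation}
The matrix $T_0$ has elements $\sqrt{w_\alpha}\,q_{\alpha\beta}\sqrt{w_\beta}$, and so has the same non-zero eigenvalues as $T$ \cite{Sinova01}. The $\Pi_q$ play the role of the functions $\delta_r(a,b)$ of Ref.~\cite{CriDeDom15}. On a regular tree they commute, and the RFT diagonalizes them all. With unequal weights they do not commute, and we replace diagonalization by two bounds.

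Let $M_\alpha=\sum_\beta w_\beta\,\delta_{q_{\alpha\beta}}$ be the distribution of the overlaps seen from the state $\alpha$. The box of level $q$ containing $\alpha$ has weight $W_\alpha(q)=M_\alpha((q,q_*])$. Define
\begin{align}
 K(q,u)&=\sum_{B\text{ of level }q}\frac{uW_B}{1+uW_B},\qquad
 L(z)=\int_0^{q_*}\frac{K\bigl(q,z(q_*-q)\bigr)}{q_*-q}\,dq, \label{eq:L}\\
 U(z)&=\int_0^{q_*}dq\,\sum_\alpha\frac{w_\alpha}{W_\alpha(q)}
 \sum_{q<s<q_*}\frac{zM_\alpha\{s\}}{1+z(s-q)M_\alpha\{s\}}, \label{eq:U}
\end{align}
where the last sum runs over the atoms of $M_\alpha$. For every sample,
\begin{equation}
\label{eq:bounds}
 L(z)\le\ln\det(1+zT)\le L(z)+U(z).
\end{equation}
The proof, in \ref{app:bounds}, uses only the tree structure.

The bounds are useful because they can be averaged. By Eq.~(\ref{eq:GG}) the sequence $q^{12},q^{13},\dotsc$ is a P\'olya urn with initial measure $P$. By the Blackwell--MacQueen theorem \cite{BlaMac73}, if $\alpha$ is drawn with probability $w_\alpha$, then $M_\alpha$ is a {\sl Dirichlet process} with parameter $P$. For the Bolthausen--Sznitman coalescent this property appears in Ref.~\cite{Pitman99}. In particular $W_\alpha(q)$ has the law $\mathrm{Beta}(1-x(q),x(q))$, understood as the constant $1$ when $x(q)=0$. Therefore
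\begin{equation}
\label{eq:kappa}
 \E\,\frac1{1+uW_\alpha(q)}=(1+u)^{x(q)-1},\qquad
 \kappa(q,u)\equiv\E K(q,u)=u\,(1+u)^{x(q)-1},
\end{equation}
and $\E L(z)=\Psi(z)$ exactly.

As $z\to\infty$ one has, for each $c>0$,
\begin{align}
 &\Psi(z)=z^{x_*+o(1)},\qquad \Psi(cz)/\Psi(z)\to c^{x_*}, \label{eq:regular}\\
 &\E\,U(z)/\Psi(z)\to0, \label{eq:Usmall}\\
 &\E\,\bigl|L(z)/\Psi(z)-S\bigr|\to0 . \label{eq:Llimit}
\end{align}
These are proved in \ref{app:Psi}, \ref{app:U} and \ref{app:L}, respectively. With Eq.~(\ref{eq:bounds}) they give Eq.~(\ref{eq:logdet}). The Tauberian step to Eq.~(\ref{eq:weyl}) is carried out in \ref{app:tauber}.

The factor $S$ drops out when eigenvalues are compared with weights. Since $\Psi$ increases continuously from $0$ to $\infty$, we can define $b_j$ by $x_*\Psi(1/b_j)=j$. Let $S'=S\sin(\pi x_*)/(\pi x_*)$. By Eqs.~(\ref{eq:weyl}) and (\ref{eq:regular}), for each $y>0$ both $\mathcal N(yb_j)/j$ and $\mathcal N_w(yj^{-1/x_*})/j$ tend in probability to $S'y^{-x_*}$. By monotonicity in $y$, both $\lambda_j/b_j$ and $j^{1/x_*}w_j$ then tend to $(S')^{1/x_*}$. Hence
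\begin{equation}
\label{eq:ratio}
 \frac{\lambda_j}{w_j}\sim j^{1/x_*}\,b_j,\qquad j\to\infty ,
\end{equation}
where $\sim$ means that the ratio of the two sides tends to $1$ in probability. Two cases cover the usual solutions. The asymptotic forms of $\Psi$ are derived in \ref{app:Psi}.

\bigskip\noindent
$\bullet$ {\sl Isolated largest overlap}\\
Suppose that $q_*$ is at distance $\Delta>0$ from the rest of the support of $P$. For finite $R\ge1$ this holds with $\Delta=Q_R-Q_{R-1}$. Then
\begin{equation}
\label{eq:gap}
 \Psi(z)\sim\frac{(z\Delta)^{x_*}}{x_*},\qquad \frac{\lambda_j}{w_j}\sim\Delta .
\end{equation}

\bigskip\noindent
$\bullet$ {\sl Continuous breaking up to the largest overlap}\\
Suppose that $x_*-x(q_*-t)\sim\rho\,t$ as $t\downarrow0$, with $0<\rho<\infty$. Then
\begin{equation}
\label{eq:full}
 \Psi(z)\sim\Gamma(x_*)\Bigl(\frac{z}{\rho\ln z}\Bigr)^{x_*},\qquad
 \frac{\lambda_j}{w_j}\sim\frac{x_*\,\Gamma(1+x_*)^{1/x_*}}{\rho\,\ln j},
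\end{equation}
and the Weyl law becomes
\begin{equation}
 \mathcal N(\lambda)\sim\frac{S}{\Gamma(1-x_*)}\,\bigl[\rho\,\lambda\ln(1/\lambda)\bigr]^{-x_*}.
\end{equation}

For a given $x_*$ the weights have the same law in the two cases. The eigenvalues tell the cases apart through the logarithm.

\section{The Correlation Matrix of the Spherical Model}
\label{sec:Sph}
The spherical spin glass in zero field is specified by the function $\Lambda(q)=\sum_{p\ge2}\mu_pq^{p-1}$, in the notation of Ref.~\cite{CriDeDom15}. Its saddle point equation, $\Lambda(Q^{ab})=-(Q^{-1})^{ab}$ for $a\neq b$, reads in terms of the RFT \cite{CriSom92,Talagrand06}
\begin{equation}
\label{eq:saddle}
 \Lambda(q)=\int_0^q\frac{ds}{\hQ(s)^2}\qquad\text{on the support of }P .
\end{equation}
We assume (H1) and (H2) with $P$ a solution of this equation, and consider two standard types of solution.

For one step of breaking, with $Q_0=0$ and $p_1=m\in(0,1)$, Eq.~(\ref{eq:DR}) gives
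\begin{equation}
\label{eq:1RSB}
 D(z)=e^{z(1-Q_1)}\Bigl[1+\frac{e^{zmQ_1}-1}{m}\Bigr].
\end{equation}
Here there is an independent check. The states are orthogonal, so $\lambda_j=Q_1w_j$. The quantity $\ell!\,\E\,e_\ell(w)$ is the probability that $\ell$ replicas fall in distinct states, which is $m^{\ell-1}$. Summing over $\ell$ reproduces the bracket in Eq.~(\ref{eq:1RSB}).

If instead the support of $P$ is an interval $[0,q_*]$, with $0<q_*<1$, differentiating Eq.~(\ref{eq:saddle}) gives $\hQ(q)=\Lambda'(q)^{-1/2}$ on it. This is the vanishing of the lowest Replicon eigenvalue of Ref.~\cite{CriDeDom15}. The mean characteristic polynomial is then an explicit function of the couplings,
\begin{equation}
 D(z)=e^{z(1-q_*)}+z\int_0^{q_*}e^{z/\sqrt{\Lambda'(q)}}\,dq,
 \qquad (1-q_*)^2\Lambda'(q_*)=1 .
\end{equation}
Moreover $x=\Lambda''/(2\Lambda'^{3/2})$ below $q_*$. For example, in the continuous phase of the $2+4$ model \cite{CriLeu06},
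\begin{equation}
 x_*=\frac{3\mu_4q_*}{(\mu_2+3\mu_4q_*^2)^{3/2}},\qquad
 \rho=\frac{3\mu_4(\mu_2-6\mu_4q_*^2)}{(\mu_2+3\mu_4q_*^2)^{5/2}},
\end{equation}
and Eq.~(\ref{eq:full}) applies wherever $x_*<1$ and $\rho>0$.

\section{Conclusion}
We have related the formal spectrum of the Parisi matrix to the true spectrum of the spin correlation matrix, under the assumptions (H1) and (H2). The RFT does not diagonalize $C_N$, but it gives the limit of its mean characteristic polynomial exactly, and nothing of $x(q)$ is lost in the passage. For $0<x_*<1$ the small extensive eigenvalues of one sample obey a Weyl law, which acquires a logarithm when $x(q)$ has a positive finite slope below $q_*$. The Weyl law for $x_*=1$, and its range of validity at finite $N$, remain open.

By Newton's identities each coefficient of Eq.~(\ref{eq:fredholm}) is a polynomial in the traces $\Tr C_N^m$, which have been measured in simulations \cite{Correale02}. Equation (\ref{eq:gram}) thus supplies one test of the mean-field structure for each $\ell\ge3$, with no adjustable parameter.

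\appendix
\section{Derivation of Eq. (\ref{eq:bounds}).}
\label{app:bounds}
The operators $\Pi_q$ are non-negative with unit trace, and $T_{q_*}=0$. Integrating the derivative of $\ln\det(1+zT_q)$ gives
\begin{equation}
\label{eq:Y}
 \ln\det(1+zT)=\int_0^{q_*}\sum_{B\text{ of level }q}Y_B\,dq,\qquad
 Y_B=z\,v_B^T(1+zT_q)^{-1}v_B .
\end{equation}
The quantity $Y_B$ is an effective conductance, in the usual electrical picture of ultrametric matrices \cite{DMSM14}.

Put $t=q_*-q$. The matrix $T_q$ is block diagonal on the boxes of level $q$, and the block $B$ has trace $tW_B$. Its norm is at most $tW_B$, and $|v_B|^2=W_B$. Hence
\begin{equation}
\label{eq:Ylow}
 Y_B\ge\frac{zW_B}{1+ztW_B},
\end{equation}
which is the lower bound.

For the upper bound write
\begin{equation}
\label{eq:Yvar}
 Y_B=\sup_y\Bigl\{2\sum_\beta y_\beta-\sum_\beta\frac{y_\beta^2}{zw_\beta}
 -\int_q^{q_*}\sum_{B'\text{ of level }s}\Bigl(\sum_{\beta\in B'}y_\beta\Bigr)^2ds\Bigr\}.
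\end{equation}
By density it is enough to take $y$ supported on finitely many states of $B$. Fix such a $y$ and a state $\alpha\in B$. Let $s_1<\dotsb<s_m$ be the values of $q_{\alpha\beta}$ on the support of $y$. Set $s_0=q$ and $M_i=M_\alpha\{s_i\}$, and let $\eta_i$ be the sum of the $y_\beta$ with $q_{\alpha\beta}=s_i$.

Apply the Cauchy--Schwarz inequality to the second term of Eq.~(\ref{eq:Yvar}). In the third term keep only the box $B'$ containing $\alpha$. The expression in braces is then at most
\begin{equation}
 2\sum_i\eta_i-\sum_i\frac{\eta_i^2}{zM_i}-\sum_{i,j}\bigl(\min(s_i,s_j)-q\bigr)\eta_i\eta_j .
\end{equation}
This is a strictly concave function of $\eta$. Its maximum equals $\sum_i\eta_i$, evaluated at the solution of
\begin{equation}
 \eta_i=zM_iV_i,\qquad V_i=1-\sum_j\bigl(\min(s_i,s_j)-q\bigr)\eta_j .
\end{equation}
With $V_0=1$ these equations imply
\begin{equation}
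 V_{i-1}=V_i+(s_i-s_{i-1})\sum_{j\ge i}zM_jV_j .
\end{equation}
By descending induction every $V_i$, including $V_0$, is a positive multiple of $V_m$. So all $V_i$ and $\eta_i$ are positive, and $V_i\le1-(s_i-q)\eta_i$. Solving for $\eta_i$ we obtain, for every $\alpha\in B$,
\begin{equation}
 Y_B\le\sum_{q<s\le q_*}\frac{zM_\alpha\{s\}}{1+z(s-q)M_\alpha\{s\}} .
\end{equation}
Since $M_\alpha\{q_*\}=w_\alpha\le W_B$, the term $s=q_*$ is at most the right-hand side of Eq.~(\ref{eq:Ylow}). Average the other terms over $\alpha\in B$ with weights $w_\alpha/W_B$. Inserting the result in Eq.~(\ref{eq:Y}) gives the upper bound. (QED)

\section{Derivation of Eqs. (\ref{eq:regular}), (\ref{eq:gap}) and (\ref{eq:full}).}
\label{app:Psi}
We write $t=q_*-q$ and use repeatedly
\begin{equation}
\label{eq:elem}
 \int_0^1z(1+zt)^{y-1}dt\le\frac{(1+z)^y}{y},\qquad y>0 .
\end{equation}
This gives $\Psi(z)\le(1+z)^{x_*}/x_*$. Restricting the integral to $t\le\delta$ gives $\Psi(z)\ge z\delta(1+z\delta)^{x(q_*-\delta)-1}$. As $\delta\downarrow0$ we have $x(q_*-\delta)\to x_*$, so $\Psi(z)=z^{x_*+o(1)}$.

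Consider the probability measure on $[0,q_*)$
\begin{equation}
\label{eq:nu}
 \nu_z(dq)=\frac{z(1+zt)^{x(q)-1}}{\Psi(z)}\,dq .
\end{equation}
For $0<y<x_*$ the region $x(q)\le y$ contributes at most $(1+z)^y/y$ to $\Psi$. The region $zt\le u_0$ contributes at most $u_0$. Both are $o(\Psi)$, so as $z\to\infty$
\begin{equation}
\label{eq:conc}
 x(q)\to x_*\quad\text{and}\quad zt\to\infty\qquad\text{in $\nu_z$-probability}.
\end{equation}
The integrand below is bounded, and hence
\begin{equation}
 \frac{\Psi(cz)}{\Psi(z)}=\int c\,\Bigl(\frac{1+czt}{1+zt}\Bigr)^{x(q)-1}\nu_z(dq)\to c^{x_*}.
\end{equation}
This completes Eq.~(\ref{eq:regular}).

The integrand of $z^{-x_*}\Psi(z)$ is at most $t^{x_*-1}$. In the isolated case it tends to $t^{x_*-1}$ for $t<\Delta$ and to $0$ for $t>\Delta$. Dominated convergence gives the first part of Eq.~(\ref{eq:gap}).

In the continuous case let $a(t)=x_*-x(q_*-t)$. It is non-decreasing and $a(t)\sim\rho t$, so $a(t)\ge\rho't$ on $(0,q_*]$ for some $\rho'>0$. The substitution $t=\tau/\ln z$ gives
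\begin{equation}
 \Bigl(\frac{\ln z}{z}\Bigr)^{x_*}\Psi(z)=\int_0^{q_*\ln z}
 \Bigl(\tau+\frac{\ln z}{z}\Bigr)^{x_*-1}
 \Bigl(1+\frac{z\tau}{\ln z}\Bigr)^{-a(\tau/\ln z)}d\tau .
\end{equation}
The integrand tends to $\tau^{x_*-1}e^{-\rho\tau}$. It is at most $\tau^{x_*-1}$ for $\tau\le1$. For $\tau\ge1$ it is at most $e^{-\rho'\tau/2}$, because $z/\ln z\ge\sqrt z$. The limit is therefore $\Gamma(x_*)\rho^{-x_*}$, which is the first part of Eq.~(\ref{eq:full}).

The second parts of Eqs.~(\ref{eq:gap}) and (\ref{eq:full}) follow from Eq.~(\ref{eq:ratio}) on solving $x_*\Psi(1/b_j)=j$, for which $\ln(1/b_j)\sim(\ln j)/x_*$. (QED)

\section{Derivation of Eq. (\ref{eq:Usmall}).}
\label{app:U}
Fix $q<q_*$, write $x=x(q)$, and draw $\alpha$ with probability $w_\alpha$. We need two standard properties of the Dirichlet process \cite{Ferguson73}.

First, let $M'$ be the restriction of $M_\alpha$ to $(q,q_*]$, divided by $W_\alpha(q)$. It is independent of $W_\alpha(q)$. It is again a Dirichlet process, whose parameter is the restriction of $P$, of total mass $1-x$.

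Second, a point $s$ drawn from $M'$ has law $P(ds)/(1-x)$ on $(q,q_*]$. Given $s<q_*$, the mass $\xi_s=M'\{s\}$ has law $\mathrm{Beta}(1+P\{s\},\,1-x-P\{s\})$.

Average first over $W_\alpha(q)$, using Eq.~(\ref{eq:kappa}), and then over $M'$. The mean of the integrand in Eq.~(\ref{eq:U}) becomes
\begin{equation}
 \frac1{1-x}\int_{(q,q_*)}P(ds)\;z\,\E\bigl[1+z(s-q)\xi_s\bigr]^{x-1}.
\end{equation}
The density of $\xi_s$ is non-decreasing on $(0,1)$, so the mean of a decreasing function of $\xi_s$ is at most its integral over $(0,1)$. Let $\tilde x(q)=\max(x(q),x_*/2)$. From $1+u\xi\ge\xi(1+u)$ we get
\begin{equation}
 \E(1+u\xi_s)^{x-1}\le\int_0^1(1+u\xi)^{\tilde x-1}d\xi\le\frac2{x_*}(1+u)^{\tilde x-1}.
\end{equation}
Exchanging the integrals over $q$ and $s$,
\begin{equation}
\begin{split}
 \E\,U(z)&\le\frac{2}{x_*(1-x_*)}\int_{(0,q_*)}J_s(z)\,P(ds),\\
 J_s(z)&=\int_0^sz(1+zt)^{\tilde x(s-t)-1}dt .
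\end{split}
\end{equation}
The function $J_s$ increases with $s$. By Eqs.~(\ref{eq:elem}) and (\ref{eq:regular}), for large $z$,
\begin{equation}
 J_s(z)\le J_{q_*}(z)\le\Psi(z)+\frac2{x_*}(1+z)^{x_*/2}\le2\Psi(z).
\end{equation}
For $P$-almost every $s<q_*$ we have $P([s,q_*))>0$. Then $y=\max\{P([0,s)),x_*/2\}$ is smaller than $x_*$, and $J_s(z)\le(1+z)^y/y=o(\Psi(z))$. Dominated convergence gives Eq.~(\ref{eq:Usmall}). (QED)

\section{Derivation of Eq. (\ref{eq:Llimit}).}
\label{app:L}
We use the standard martingale for the number of occupied boxes \cite{Pitman06}, with an error bound uniform in the level.

Fix $q<q_*$ and write $x=x(q)$. Let $K_\ell$ be the number of boxes of level $q$ occupied by the first $\ell$ replicas. By Eq.~(\ref{eq:GG}), given $\bq_\ell$, the next replica joins a box holding $i$ of them with probability $(i-x)/\ell$. It therefore opens a new box with probability $xK_\ell/\ell$. It follows that $c_\ell=\E K_\ell$ obeys
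\begin{equation}
 c_1=1,\qquad c_{\ell+1}=(1+x/\ell)\,c_\ell ,
\end{equation}
and that $Z_\ell=K_\ell/c_\ell$ is a martingale of mean one. Its increments satisfy
\begin{equation}
 \E(Z_{\ell+1}-Z_\ell)^2\le\frac{x\,c_\ell}{\ell\,c_{\ell+1}^2}\le\frac1{c_\ell}-\frac1{c_{\ell+1}} .
\end{equation}
So $Z_\ell$ has a limit $Z_\infty$, with $\E(Z_\infty-Z_\ell)^2\le1/c_\ell$. Set $S(q)=\E[Z_\infty|G]$.

Let $\pi_\ell=u^\ell/(1+u)^{\ell+1}$ for $\ell\ge0$, and $K_0=c_0=0$. A box is missed by $\ell$ replicas with probability $(1-W_B)^\ell$, and $\sum_\ell\pi_\ell(1-W_B)^\ell=1/(1+uW_B)$. Hence $K(q,u)=\sum_\ell\pi_\ell\,\E[K_\ell|G]$ and $\kappa(q,u)=\sum_\ell\pi_\ell c_\ell$. By Jensen's inequality,
\begin{equation}
\label{eq:Kerror}
 \E\,\bigl|K(q,u)-\kappa(q,u)S(q)\bigr|\le\sum_\ell\pi_\ell\sqrt{c_\ell}\le\sqrt{\kappa(q,u)} .
\end{equation}

The same argument applies with single states in place of boxes and $x_*$ in place of $x$. Mark the corresponding quantities with a star, and define $S=\E[Z^*_\infty|G]$. The partition into states is the Chinese restaurant process with parameters $(x_*,0)$. For this process $K^*_\ell/\ell^{x_*}$ has a strictly positive limit \cite[Thm.~3.8]{Pitman06}. Since $c^*_\ell\sim\ell^{x_*}/\Gamma(1+x_*)$, we have $S>0$ almost surely.

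From $K_\ell\le K_\ell^*$ we get $\E|Z_\ell-Z_\ell^*|\le2(1-c_\ell/c_\ell^*)$. For every $\ell$, then,
\begin{equation}
 \E\,|S(q)-S|\le\frac{2}{\sqrt{c_\ell}}+2\Bigl(1-\frac{c_\ell}{c^*_\ell}\Bigr).
\end{equation}
The right-hand side depends on $q$ only through $x$. Letting first $x\to x_*$ and then $\ell\to\infty$ shows that $\E|S(q)-S|\to0$ as $x(q)\to x_*$.

Finally, with $t=q_*-q$, the ratio $L(z)/\Psi(z)$ is the average of $K(q,zt)/\kappa(q,zt)$ over the measure (\ref{eq:nu}). Therefore
\begin{equation}
 \E\,\Bigl|\frac{L(z)}{\Psi(z)}-S\Bigr|\le
 \int\min\Bigl\{2,\ \kappa(q,zt)^{-1/2}+\E|S(q)-S|\Bigr\}\,\nu_z(dq),
\end{equation}
which tends to zero by Eq.~(\ref{eq:conc}). (QED)

\section{Derivation of Eq. (\ref{eq:weyl}).}
\label{app:tauber}
This is Karamata's Tauberian argument \cite{BGT87}, adapted to convergence in probability. By Eqs.~(\ref{eq:logdet}) and (\ref{eq:regular}), every sequence tending to infinity has a subsequence $z_i$ along which, almost surely,
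\begin{equation}
 \frac{\ln\det(1+cz_iT)}{\Psi(z_i)}=\int_0^\infty\frac{c\,f_i(y)}{1+cy}\,dy\to S\,c^{x_*}
\end{equation}
for all rational $c>0$. Here $f_i(y)=\mathcal N(y/z_i)/\Psi(z_i)$.

The case $c=1$ shows that the measures $f_i(y)\,dy/(1+y)$ have bounded mass on the compact interval $[0,\infty]$. In the variable $\xi=y/(1+y)$ they are integrated against the continuous kernel $c/[1+(c-1)\xi]$. Every weak limit point therefore integrates this kernel to $Sc^{x_*}$, for rational $c$ and by continuity for all $c>0$. Expanding around $c=1$ fixes all the moments of $\xi$, so the limit point is unique. Because
\begin{equation}
 \int_0^\infty\frac{c\,y^{-x_*}}{1+cy}\,dy=\frac{\pi}{\sin\pi x_*}\,c^{x_*},
\end{equation}
the limit is obtained by replacing $f_i(y)$ with $S\,y^{-x_*}\sin(\pi x_*)/\pi$. The $f_i$ are monotone and this function is continuous, so the convergence is pointwise. The value $y=1$ gives the first limit in Eq.~(\ref{eq:weyl}).

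For the weights, write $\sum_\alpha\ln(1+zw_\alpha)=\int_0^zK^*(u)\,du/u$. Equation (\ref{eq:Kerror}) for single states, with $\kappa^*(u)\le u^{x_*}$, gives
\begin{equation}
 \E\,\Bigl|\sum_\alpha\ln(1+zw_\alpha)-S\,\frac{(1+z)^{x_*}-1}{x_*}\Bigr|\le\frac2{x_*}\,z^{x_*/2}.
\end{equation}
The argument above, with $z^{x_*}/x_*$ in place of $\Psi(z)$, gives the second limit. (QED)

\end{document}
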